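# A NORMAL LIMIT THEOREM FOR THE OPTIMUM OF A LARGE RANDOM LINEAR PROGRAM WITHOUT STABILITY OF THE BASIS

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Our subject is the distribution of the optimum

$$\mu=\max c'x,\qquad Ax=b,\quad x\ge 0, \tag{1.1}$$

when the $m\times n$ matrix $A$ and the vectors $b,c$ are random and $m,n$ are large. We put $\mu=-\infty$ for an infeasible program and $\mu=+\infty$ for an unbounded one. The program formed with the expectations $A_0,b_0,c_0$ will be called *nominal*.

PRÉKOPA [1, Theorem 5] proved that $\mu$ is asymptotically normal when the size is fixed and the noise tends to zero, and he gave a version for $m,n\to\infty$. Both require a unique nondegenerate nominal optimum, an asymptotically normal linear Taylor term and a negligible remainder. For growing size he also assumes that the nominal basis stays optimal with probability tending to 1, and he notes that the assumption on the remainder can easily fail.

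For fixed size, degenerate problems were later treated by SHAPIRO [2], by KLATT, MUNK and ZEMEL [3], and by LIU, BUNEA and NILES-WEED [4]; the limits need not be normal. For growing size, the results known to us concern particular ensembles. BAKHSHI, OSTROWSKI and TIKHOMIROV [5] found the first order behaviour of the optimum for centered independent constraint coefficients and observed normality numerically. ZHOU [6], following COSSON and MASSOULIÉ [7], obtained a normal limit for square matrix games with independent, identically distributed symmetric payoffs of finite variance. MORDANT [8] did so for the assignment problem with uniform costs, and CAO [9] for several problems on sparse random graphs.

We shall allow a general nominal program and dispense with all the assumptions of [1] listed above. For normal data the main result (Theorem 3) is as follows. Let $m/n$ be bounded away from 0 and 1, and the singular values of $A_0$ away from 0 and $\infty$. Let the nominal program and its dual have strictly feasible points, with a fixed margin and with norm $O(\sqrt n)$. Let $(\sqrt nA,b,c)$ be jointly normal, with all eigenvalues of the covariance matrix of order $\sigma^2$, where $\sigma$ is below a constant independent of $n$. Then the total variation distance of $\mu$ from a normal law is at most

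$$e^{C/\sigma^2}\,n^{-1/6}. \tag{1.2}$$

The nominal optimum may be degenerate and nonunique. For fixed $\sigma$, a positive proportion of the basis changes on average. The bound tends to zero if $\sigma\sqrt{\log n}$ exceeds a large constant, and this order is exact: when $\sigma\sqrt{\log n}$ is below a small constant, normality can fail under the same hypotheses (Theorem 4).

In § 2 we compare the optimality conditions with a regularized system of equations. In § 3 we derive general limit theorems and a variance formula extending that of [1]. In § 4 we verify their conditions from the nominal data. The theorems also cover a nonrandom matrix with well conditioned submatrices and, under a condition of Lindeberg type, smooth nonnormal data.

We always need $(b,c)$ to have a smooth positive density, so the results of [6], [8], [9] are not special cases of ours. Nor do we replace [1] for very small noise, where Theorem 4 shows that some further assumption is necessary. We do not claim that the exponent $1/6$ is best possible.

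## 2 Systems of random equations with complementarity conditions

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the sum of absolute values and $\|\cdot\|$ for the operator norm. The columns of $A$ are $a_j$, the submatrix of columns with subscripts in $I$ is $A_I$, and the coordinate vectors are $e_j$. The data are collected in the vector

$$\omega=(\sqrt nA,b,c)\in\mathbb R^{mn+m+n}.$$

Throughout, $0<\sigma\le1$, $K\ge2$, and

$$n/K\le m\le n-n/K. \tag{2.1}$$

The letter $C$ denotes positive constants depending only on $K$, which may change from line to line.

Call a density *$\sigma$-smooth* if it has the form $e^{-V}$, where $V$ is twice continuously differentiable on the whole space and $\nabla^2V\preceq\sigma^{-2}I$. A normal density with covariance at least $\sigma^2I$ is an example. The property passes to conditional densities on affine subspaces.

**LEMMA 1** *If $w\in\mathbb R^k$ has a $\sigma$-smooth density $p=e^{-V}$, then for every vector $v$ and Borel set $E$:*

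(a) $p(w)\le p(w+v)\exp\{v'\nabla V(w)+|v|^2/2\sigma^2\}$;

(b) $\mathbb E(v'\nabla V)^2\le|v|^2/\sigma^2$ *and* $|\mathbb P(w+v\in E)-\mathbb P(w\in E)|\le|v|/\sigma$;

(c) $\mathbb E\exp(\sigma^2|\nabla V|^2/4)\le2^{k/2}$;

(d) $p\le(2\pi\sigma^2)^{-k/2}$.

*Proof.* Taylor's formula gives (a). Moving the exponential to the left and integrating over $w$, we obtain $\mathbb E\exp(-v'\nabla V)\le\exp(|v|^2/2\sigma^2)$. Expansion at $v=0$ gives the first part of (b). The second follows from $\int|p(w+v)-p(w)|\,dw\le\mathbb E|v'\nabla V|$. Averaging the exponential inequality over a centered normal $v$ with covariance $\sigma^2I/2$ gives (c). Integrating the rearranged (a) over $v$ instead of $w$ gives (d). $\square$

For $0\le\varepsilon\le1$ consider the system

$$Ax-\varepsilon y=b,\qquad A'y+\varepsilon x-r=c,\qquad x\ge0,\quad r\ge0,\quad x'r=0. \tag{2.2}$$

For $\varepsilon=0$ these are the optimality conditions of (1.1). For $\varepsilon>0$ they characterize the unique saddle point, over $x\ge0$ and $y\in\mathbb R^m$, of

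$$c'x+y'(b-Ax)-\tfrac\varepsilon2|x|^2+\tfrac\varepsilon2|y|^2.$$

This regularization is classical; see ROCKAFELLAR [10]. We denote solutions by $(x,y,r)$ for $\varepsilon=0$ and by $(\tilde x,\tilde y,\tilde r)$ for a given $\varepsilon>0$, and put $z=(x,y)$, $\tilde z=(\tilde x,\tilde y)$. A statement such as $x_j>t$ is understood to include the existence of a solution.

**LEMMA 2** (a) *If $z$ exists, then*

$$x'\tilde r+\tilde x'r=\varepsilon\tilde z'(z-\tilde z),\qquad|\tilde z|^2+|z-\tilde z|^2\le|z|^2. \tag{2.3}$$

(b) *The regularized solutions belonging to any data $\omega_1,\omega_2$ satisfy*

$$\varepsilon|\tilde z_1-\tilde z_2|\le(1+|\tilde z_1|/\sqrt n)\,|\omega_1-\omega_2|. \tag{2.4}$$

(c) *Let $A$ have rank $m$. For almost every $(b,c)$, we have $\tilde x_j+\tilde r_j>0$ for all $j$; and if $z$ exists, it is unique, exactly $m$ of the $x_j$ are positive, and $x_j+r_j>0$ for all $j$.*

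(d) *Let $A$ have rank $m$ and fix $t\ge0$. For almost every $(b,c)$,*

$$\begin{aligned}\tilde x_j(b,c)>t&\iff\tilde x_j(b-ta_j,\;c-\varepsilon te_j)>0,\\ \tilde r_j(b,c)>t&\iff\tilde r_j(b,\;c+te_j)>0,\end{aligned} \tag{2.5}$$

*and the same holds for $x_j,r_j$ with $\varepsilon=0$.*

*Proof.* (a) Subtraction gives

$$A(x-\tilde x)=-\varepsilon\tilde y,\qquad A'(y-\tilde y)=r-\tilde r+\varepsilon\tilde x. \tag{2.6}$$

Insert these in $x'\tilde r+\tilde x'r=-(x-\tilde x)'(r-\tilde r)$ to get the identity. Its left side is nonnegative, which gives the inequality.

(b) Let a dot denote the difference between the first and second value of a quantity, the tildes being omitted. Then

$$A_2\dot x-\varepsilon\dot y=\dot b-\dot A\tilde x_1,\qquad A_2'\dot y+\varepsilon\dot x-\dot r=\dot c-\dot A'\tilde y_1.$$

Multiply the second equation by $\dot x$ and the first by $\dot y$, and subtract. Since $\dot x'\dot r\le0$, we get $\varepsilon|\dot z|\le|(\dot b,\dot c)|+\|\dot A\|\,|\tilde z_1|$, which implies (2.4).

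(c) If $\tilde x_j=\tilde r_j=0$, lowering $c_j$ by $s>0$ makes $\tilde r_j=s$. So this occurs for at most one value of $c_j$ when the other data are fixed.

For $\varepsilon=0$, exclude the null set where $b$ lies in the span of $m-1$ columns, or where $c_J$ lies in the range of $A_J'$ for a linearly dependent set of columns $J$. The columns with $x_j>0$ then span $\mathbb R^m$, and those with $r_j=0$ are independent. Hence the two sets coincide and form a basis. Any two solutions are complementary to each other by the computation in (a), so they have the same basis and are equal.

(d) The first translation of the data corresponds to subtracting $te_j$ from the vector $x$ in (2.2), and the second to subtracting $te_j$ from $r$. These operations and their inverses preserve the sign and complementarity conditions while the coordinate concerned stays positive. Uniqueness completes the proof. $\square$

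For the rest of this section suppose that, given $A$, the vector $(b,c)$ has a $\sigma$-smooth density $e^{-V}$, where $V$ may depend on $A$. The law of $A$ is arbitrary. Let $R\ge1$, and let $H$ be a Borel set of data on which the following hold.

(H1) $\|A\|\le K$, and for every set $I$ of at most $n/K$ subscripts, with complement $J$,
$$|A_Iv|\ge|v|/R,\qquad|A_J'w|\ge|w|/R\qquad\text{for all }v,w.$$

(H2) A solution exists with $|x|_1+|r|_1\le Kn$ and $|z|\le R\sqrt n$.

Conditions like (H1) are familiar from sparse recovery; see CANDÈS and TAO [11]. Put

$$G=H\cap\{|\nabla V|\le4\sqrt n/\sigma\},\qquad\delta=1-\mathbb P(H)+e^{-n}.$$

Lemma 1(c) gives $\mathbb P(G^c)\le\delta$.

Let $\zeta$ be one of $x_j,r_j,\tilde x_j,\tilde r_j$. For fixed $A$ satisfying (H1), formula (2.5) shows that $\{\zeta>s\}$ is, up to a null set, a translate of $\{\zeta>0\}$ by a vector of length at most $2Ks$. Hence, by Lemma 1(b),

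$$\mathbb P\{0<\zeta\le s,\ A\text{ satisfies (H1)}\}\le2Ks/\sigma. \tag{2.7}$$

Estimates of this kind for basic variables and reduced costs occur in SPIELMAN and TENG [12].

The next lemma takes the place of the stability of the basis. It is related in spirit to the asymptotic essential uniqueness of ALDOUS [13].

**LEMMA 3** *Under these assumptions, for $0<\varepsilon\le1$,*

$$\Delta:=n^{-1/2}\,\mathbb E\big[|z-\tilde z|\,;G\big]\le R^4e^{C/\sigma^2}(\delta+\sqrt\varepsilon). \tag{2.8}$$

*Proof.* By (2.3), $\Delta\le R$, and we may assume $\Delta>0$.

*Step 1. The supports of $x$ and $\tilde x$ nearly agree.* Let $E_j$ be the part of $G$ where exactly one of $x_j,\tilde x_j$ is positive. By Lemma 2(c), almost surely on $E_j$ either one of $x_j,r_j,\tilde x_j,\tilde r_j$ lies in $(0,s]$, or $x_j\tilde r_j+\tilde x_jr_j>s^2$. By (2.3), $\mathbb E[x'\tilde r+\tilde x'r;G]\le\varepsilon Rn\Delta$. Using (2.7), Markov's inequality and $s=(\varepsilon R\Delta)^{1/3}$, we find

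$$\frac1n\sum_j\mathbb P(E_j)\le\frac{8Ks}\sigma+\frac{\varepsilon R\Delta}{s^2}\le\frac C\sigma(\varepsilon R\Delta)^{1/3}. \tag{2.9}$$

*Step 2. Most coordinates nearly agree.* Put $L=12K^2$. For data in $G$, call $j$ *regular* if

$$x_j+r_j\le L,\qquad|a_j'\nabla_bV|+|\partial V/\partial c_j|\le L/\sigma.$$

The first inequality fails for at most $Kn/L$ subscripts. The squares of the left sides of the second sum to at most $2K^2|\nabla V|^2\le32K^2n/\sigma^2$, so it fails for at most $32K^2n/L^2$ subscripts. In all, at most $n/(2K)$ subscripts are not regular.

Fix $j$ and $0\le t\le L+1$. Let $\omega^1,\omega^2,\omega^3$ be obtained from $\omega$ by replacing $(b,c)$ with

$$(b,\,c+te_j),\qquad(b-ta_j,\,c),\qquad(b-ta_j,\,c-\varepsilon te_j),$$

respectively. If $j$ is regular at $\omega$, Lemma 1(a) shows that the conditional density at $\omega$ is at most $e^{C/\sigma^2}$ times that at $\omega^i$. For fixed $A$ these maps are translations. Therefore, for every Borel set $E$ of data,

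$$\mathbb P\{\omega\in G,\ j\text{ regular},\ \omega^i\in E\}\le e^{C/\sigma^2}\,\mathbb P\{\omega\in E,\ A\text{ satisfies (H1)}\}. \tag{2.10}$$

Null sets are disregarded in what follows. If exactly one of $r_j,\tilde r_j$ exceeds $t$ at $\omega$, then $\omega^1\in E_j\cup G^c$, by Lemma 2(c), (d).

If exactly one of $x_j,\tilde x_j$ exceeds $t$ at $\omega$, then exactly one of the statements $x_j(\omega^2)>0$ and $\tilde x_j(\omega^3)>0$ is true. Moreover, $\tilde r_j(\omega^2)>0$ if and only if $\tilde r_j(\omega^3)>\varepsilon t$. Thus $\tilde x_j(\omega^2)$ and $\tilde x_j(\omega^3)$ are both positive or both zero, unless $0<\tilde r_j(\omega^3)\le\varepsilon t$. So either this last relation holds or $\omega^2\in E_j\cup G^c$.

By (2.10) and (2.7), each of these two kinds of disagreement at level $t$ occurs together with $\omega\in G$ and the regularity of $j$ with probability at most $e^{C/\sigma^2}(\mathbb P(E_j)+\delta+\varepsilon)$.

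Now put

$$d_j=\min(1,|x_j-\tilde x_j|)+\min(1,|r_j-\tilde r_j|),\qquad D=\frac1n\sum_{j\text{ regular}}d_j.$$

For regular $j$, the first term of $d_j$ is at most the measure of the set of $t\in[0,L+1]$ exceeded by exactly one of $x_j,\tilde x_j$, and likewise for the second term. Integrating over $t$ and using (2.9), we obtain

$$\mathbb E[D;G]\le e^{C/\sigma^2}\big(\delta+\varepsilon+(\varepsilon R\Delta)^{1/3}\big). \tag{2.11}$$

*Step 3. The remaining coordinates.* We claim that on $G$

$$|z-\tilde z|\le CR^2(D+\varepsilon)\sqrt n. \tag{2.12}$$

If $2KD\ge1$, this follows from $|z-\tilde z|\le R\sqrt n$. Otherwise let $J$ consist of the regular $j$ with $d_j\le2KD$. Its complement $I$ has at most $n/K$ elements, and both $(x-\tilde x)_J$ and $(r-\tilde r)_J$ have norm at most $2KD\sqrt n$. From (2.6) and (H1),

$$|y-\tilde y|\le R(2KD+\varepsilon R)\sqrt n,\qquad|(x-\tilde x)_I|\le R(2K^2D+\varepsilon R)\sqrt n.$$

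This proves (2.12). Together with (2.11) it gives

$$\Delta\le R^2e^{C/\sigma^2}\big(\delta+\varepsilon+(\varepsilon R\Delta)^{1/3}\big).$$

The inequality $a\Delta^{1/3}\le\frac13\Delta+\frac23a^{3/2}$ now yields (2.8). $\square$

The same translation shows that the basis itself is unstable. If $j$ is regular at $\omega$ and $t=L$, then $r_j(\omega^1)>0$ is false, so either $x_j(\omega^1)>0$ or $\omega^1\notin G$. Sum (2.10) over the $n-m\ge n/K$ subscripts outside any fixed set $\mathcal B$ of $m$ subscripts. For $\delta\le1/2$ we get

$$\mathbb E\,\#\{j\notin\mathcal B:\ x_j>0\}\ge(e^{-C/\sigma^2}-\delta)\,n. \tag{2.13}$$

## 3 Limit theorems for functions of the random data

Let $Z,Z^*$ be independent standard normal vectors in $\mathbb R^N$, and put $Z^{(t)}=tZ+\sqrt{1-t^2}\,Z^*$. We use three standard facts. If $F$ is Lipschitz with constant $\Gamma$, then

$$\operatorname{Var}F(Z)\le\Gamma^2,\qquad\mathbb P\{F(Z)\ge\mathbb EF(Z)+s\}\le e^{-s^2/2\Gamma^2}\quad(s\ge0); \tag{3.1}$$

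see [14]. If $F_1$ is also Lipschitz, then

$$\operatorname{Cov}(F_1(Z),F(Z))=\int_0^1\mathbb E\,\nabla F_1(Z)'\nabla F(Z^{(t)})\,dt; \tag{3.2}$$

see [15]. We write $d_{TV}$ for the total variation distance.

The first theorem is a variant of the second order Poincaré inequality of CHATTERJEE [15]; see also NOURDIN and PECCATI [16]. The method is theirs. We only replace the bound on second derivatives by an approximation of the gradient.

**THEOREM 1** *Let $F$ be Lipschitz with constant $\Gamma$, and let $S^2=\operatorname{Var}F(Z)>0$. Let $W:\mathbb R^N\to\mathbb R^N$ be Lipschitz with constant $\Lambda$, with $|W|\le\Gamma$. Put*

$$\eta=\mathbb E|\nabla F(Z)-W(Z)|,\qquad T=\int_0^1\nabla F(Z)'\nabla F(Z^{(t)})\,dt.$$

*Then $\mathbb ET=S^2$ and*

$$\tfrac12\,d_{TV}\big(F(Z),\mathcal N(\mathbb EF,S^2)\big)\le\mathbb E\Big|\frac T{S^2}-1\Big|\le\frac{4\Gamma\eta+2\Gamma\Lambda}{S^2}. \tag{3.3}$$

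*Proof.* The equality is (3.2). For continuous $h:\mathbb R\to[0,1]$, Stein's equation $\varphi'(s)-s\varphi(s)=h(s)-\mathbb Eh(Z_1)$ has a continuously differentiable solution with $|\varphi'|\le2$. Put $X=(F-\mathbb EF)/S$. By (3.2),

$$\mathbb Eh(X)-\mathbb Eh(Z_1)=\mathbb E\,\varphi'(X)(1-T/S^2),$$

which gives the first inequality.

Define $T_W$ like $T$, with $W$ in place of $\nabla F$. Then $\mathbb E|T-T_W|\le2\Gamma\eta$. As a function of $(Z,Z^*)$, $T_W$ is Lipschitz with constant $2\Gamma\Lambda$, so $\mathbb E|T_W-\mathbb ET_W|\le2\Gamma\Lambda$. The second inequality follows. $\square$

A constant $W$ corresponds to linearizing $F$, as in [1]. We shall instead build $W$ from the regularized system.

From now on the data have the form

$$\omega=\omega_0+M\xi,\qquad\xi_k=u_k(Z_k),\quad\mathbb E\xi_k=0,\quad|u_k'|\le1,\quad|u_k''|\le\theta_k<\infty, \tag{3.4}$$

where $M$ is a nonrandom matrix and the $u_k$ are twice continuously differentiable. Jointly normal data correspond to $u_k(s)=s$ and $\theta_k=0$, with covariance matrix $MM'$.

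The Lagrangian $c'x+y'(b-Ax)$ equals $\omega'\Psi(z)$, where

$$\Psi(z)=(-yx'/\sqrt n,\;y,\;x).$$

On the set $|x|,|y|\le R\sqrt n$ we have $|\Psi|\le2R^2\sqrt n$, and $\Psi$ is Lipschitz with constant $2R$.

Since $\mu$ can be infinite, we take moments of the truncated optimum

$$f(\omega)=\max_{x\ge0,\ |x|\le R\sqrt n}\ \ \min_{|y|\le R\sqrt n}\ \omega'\Psi(x,y). \tag{3.5}$$

Denote a saddle point of (3.5) by $\hat z=(\hat x,\hat y)$. Under (H2), $z$ is such a point and $f=\mu$. Let $\bar\mu$ and $S^2$ be the expectation and variance of $f(\omega)$, and let $T$ be as in Theorem 1 for $F(Z)=f(\omega)$.

**THEOREM 2** *Assume (2.1), (3.4) and the following conditions:*

(1) *$\|M\|\le K$, and given $A$, the vector $(b,c)$ has a $\sigma$-smooth density;*

(2) *(H1) and (H2) hold on a Borel set $H$ of data with $\mathbb P(H)\ge1/2$;*

(3) *for some $\lambda\ge0$, on $H$,*

$$\max_k\ \theta_k\,\big|(M'\Psi(z))_k\big|\le\lambda\sqrt n. \tag{3.6}$$

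*Then $\sigma^2\sqrt n/C\le S\le CR^2\sqrt n$ and*

$$d_{TV}\big(\mu,\mathcal N(\bar\mu,S^2)\big)+\mathbb E\Big|\frac T{S^2}-1\Big|\le R^7e^{C/\sigma^2}\big(n^{-1/6}+\lambda+1-\mathbb P(H)\big). \tag{3.7}$$

Condition (3) is the condition of Lindeberg type mentioned in § 1. For normal data it holds with $\lambda=0$.

*Proof.* We first compute the gradient. The function $f$ is convex in $c$ with subgradient $\hat x$, and concave in $b$ with supergradient $\hat y$. So for each $A$ the saddle point is unique for almost every $(b,c)$, and hence it is unique almost surely. If $(\hat x_1,\hat y_1)$ is a saddle point for $\omega_1$, then

$$(\omega_1-\omega)'\Psi(\hat x,\hat y_1)\le f(\omega_1)-f(\omega)\le(\omega_1-\omega)'\Psi(\hat x_1,\hat y).$$

Thus $F$ is Lipschitz with constant $\Gamma=2KR^2\sqrt n$. At a point of uniqueness, compactness gives $(\hat x_1,\hat y_1)\to\hat z$ as $\omega_1\to\omega$. Therefore $\nabla f=\Psi(\hat z)$ there, and almost surely

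$$\partial F/\partial Z_k=u_k'(Z_k)\,(M'\Psi(\hat z))_k. \tag{3.8}$$

Next we bound $S$. We have $S\le\Gamma$ by (3.1). On $H$, almost surely $\hat x=x$ has $m$ positive components. Applying (2.7) with $s=\sigma/(8K^2)$ gives

$$\mathbb E\sum_j\hat x_j\ge s\Big(\frac m2-\frac{2Kns}\sigma\Big)\ge\frac{\sigma n}{32K^3}.$$

On the other hand, integration by parts in $c$, conditionally on $A$, and Lemma 1(b) give

$$\mathbb E\sum_j\hat x_j=\mathbb E\Big[(f-\bar\mu)\sum_j\frac{\partial V}{\partial c_j}\Big]\le\frac{S\sqrt n}\sigma.$$

Hence $S\ge\sigma^2\sqrt n/(32K^3)$.

It remains to construct $W$. Let $a=R\sqrt n$, and let $\Pi$ be the radial projection onto the ball of radius $a$. The elementary inequality $|\Pi v-\Pi w|\le2a|v-w|/\max(a,|v|)$ and (2.4) show that $\omega\mapsto\Pi\tilde z$ is Lipschitz with constant $4R/\varepsilon$. Let $\chi_k$ be the projection of $\mathbb R$ onto $\{s:\theta_k|s|\le\lambda\sqrt n\}$, and define

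$$W_k=u_k'(Z_k)\,\chi_k\big((M'\Psi(\Pi\tilde z))_k\big).$$

Then $|W|\le\Gamma$. Varying the two factors separately, we see that $W$ is Lipschitz with constant

$$\Lambda=\lambda\sqrt n+8K^2R^2/\varepsilon.$$

On $G$ we have $\hat z=z$ almost surely, and $\Pi\tilde z=\tilde z$ by (2.3). Also, by (3.6), $\chi_k$ leaves $(M'\Psi(z))_k$ unchanged. So $|\nabla F-W|\le2KR|z-\tilde z|$ on $G$, and

$$\eta\le2KR\sqrt n\,\Delta+2\Gamma\delta.$$

By Lemma 3 and the lower bound on $S$, the last member of (3.3) is at most

$$R^7e^{C/\sigma^2}\Big(\delta+\lambda+\sqrt\varepsilon+\frac1{\varepsilon\sqrt n}\Big).$$

Take $\varepsilon=n^{-1/3}$. Since $\mu=f$ on $H$, (3.7) follows. $\square$

For normal data the variance has a simple form. Let $Q(z,z^*)=\Psi(z)'MM'\Psi(z^*)$, and let $\omega^{(t)}=\omega_0+MZ^{(t)}$. By (3.8),

$$S^2=\mathbb ET,\qquad T=\int_0^1Q\big(\hat z(\omega),\hat z(\omega^{(t)})\big)\,dt. \tag{3.9}$$

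If $A,b,c$ are independent of one another and $D_{ik}$ is the cross covariance matrix of $a_i$ and $a_k$, then

$$Q(z,z^*)=\sum_{i,k}x_i\,y'D_{ik}y^*\,x_k^*+y'\operatorname{Cov}(b)\,y^*+x'\operatorname{Cov}(c)\,x^*.$$

The variance of the linear term in [1] is $Q(z_0,z_0)$, where $z_0$ is the nominal primal and dual optimum. Formula (3.9) replaces the two copies of $z_0$ by the solutions of two correlated programs.

## 4 Application to strictly feasible programs

We now derive (H1) and (H2) from assumptions on the nominal program. Let $p(\lambda)$ be the probability that (1.1) has an optimal solution and (3.6) fails. For normal data $p(0)=0$.

**THEOREM 3** *For every $K\ge2$ there are $\sigma_0>0$ and $C$ with the following property. Assume (2.1), (3.4), $0<\sigma\le\sigma_0$, and:*

(1) *the $m$ singular values of $A_0$ lie in $[1/K,K]$;*

(2) *there are vectors $x^\circ,y^\circ,r^\circ$, each of norm at most $K\sqrt n$, with*

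$$A_0x^\circ=b_0,\qquad A_0'y^\circ-r^\circ=c_0,\qquad x_j^\circ\ge1/K,\quad r_j^\circ\ge1/K\quad(j=1,\dots,n);$$

(3) *$\|M\|\le K\sigma$, and one of the following holds:*

- (3a) *$\omega$ has a $\sigma$-smooth density;*
- (3b) *given $A$, the vector $(b,c)$ has a $\sigma$-smooth density, and $A_0$ satisfies (H1) with $R=K$.*

*Define $\bar\mu,S,T$ as in § 3, taking for $R$ in (3.5) a suitable multiple of $1/\sigma$, with a factor depending only on $K$. Then for every $\lambda\ge0$,*

$$d_{TV}\big(\mu,\mathcal N(\bar\mu,S^2)\big)+\mathbb E\Big|\frac T{S^2}-1\Big|\le e^{C/\sigma^2}\big(n^{-1/6}+\lambda+p(\lambda)\big), \tag{4.1}$$

*whenever the right side is less than 1.*

*Proof.* Put $\Xi=A-A_0$, $\beta=b-b_0$, $\gamma=c-c_0$. For unit vectors $v,w$, the variable $w'\Xi v$ is centered and is Lipschitz in $Z$ with constant $K\sigma/\sqrt n$. Apply (3.1) on $\frac14$-nets of the two spheres, each with at most $9^n$ points. This gives

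$$\|\Xi\|\le C\sigma \tag{4.2}$$

outside an event of probability $e^{-n}$.

*Step 1. Submatrices.* We show that for some $\tau=\tau(K)>0$, outside a further event of probability $e^{-n}$,

$$|A_Iv|\ge\tau\sigma|v|,\qquad|A_J'w|\ge\tau\sigma|w| \tag{4.3}$$

for all $v,w$ and all $I$ of at most $n/(2K)$ subscripts, $J$ being the complement. In case (3b) this follows from (4.2) if $\sigma_0$ is small.

In case (3a) we adapt an argument of SANKAR, SPIELMAN and TENG [17] and of BÜRGISSER and CUCKER [18]. Let $P$ be one of the matrices $A_I,A_J'$, of size $q\times k$. By (2.1), $l=q-k+1\ge n/(2K)$. Take a 1-net of the unit sphere of $\mathbb R^k$ with at most $3^n$ points. If $|Pw|<\tau\sigma$ for a unit vector $w$, some $v$ in the net has $v'w\ge1/2$, and then

$$\operatorname{dist}\big(Pv,\,P(v^\perp)\big)\le2\tau\sigma. \tag{4.4}$$

Fix $v$. Condition on the data outside $P$ and on the restriction of $P$ to $v^\perp$. Choose an $l$-dimensional subspace orthogonal to $P(v^\perp)$, and condition also on the component of $Pv$ orthogonal to that subspace. The remaining component of $\sqrt nPv$ has a $\sigma$-smooth density.

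A ball of radius $\rho$ in $\mathbb R^l$ has volume at most $(2\pi e\rho^2/l)^{l/2}$. By Lemma 1(d), the probability of (4.4) is therefore at most

$$(4e\tau^2n/l)^{l/2}\le(8eK\tau^2)^{n/(4K)},$$

provided $8eK\tau^2\le1$. There are at most $2\cdot6^n$ pairs $P,v$, so a small $\tau$ proves the assertion.

For $x\in\mathbb R^n$, at most $n/(2K)$ components exceed $2K|x|_1/n$ in absolute value, and the others form a vector of norm at most $\sqrt{2K/n}\,|x|_1$. Take these large components of $x$, respectively of $r$, as $I$ in (4.3). Since $\|A\|\le C$, we obtain for arbitrary vectors $x,y,r$

$$|x|\le\frac C\sigma\Big(|Ax|+\frac{|x|_1}{\sqrt n}\Big),\qquad|y|\le\frac C\sigma\Big(|A'y-r|+\frac{|r|_1}{\sqrt n}\Big). \tag{4.5}$$

*Step 2. Existence and size of the solution.* Put

$$g=A_0'(A_0A_0')^{-1}(\Xi x^\circ-\beta),\qquad h=\Xi'y^\circ-\gamma,$$

so that

$$b=A(x^\circ-g)+\Xi g,\qquad c=A'y^\circ-(r^\circ+h). \tag{4.6}$$

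The vector $(g,h)$ is centered and is Lipschitz in $Z$ with constant $C\sigma$. By (3.1), its components have fourth moments at most $C\sigma^4$. Its expected norm is thus at most $C\sigma\sqrt n$. Since $(|s|-a)_+^2\le s^4/a^2$, its expected distance from the cube $[-1/(2K),1/(2K)]^{2n}$ is at most $C\sigma^2\sqrt n$. By (3.1) again, outside an event of probability $2e^{-\sigma^2n/C}$, the norm is at most $C\sigma\sqrt n$ and the distance is at most $C\sigma^2\sqrt n$.

Assume these bounds, (4.2) and (4.3). Then $|b|+|c|\le C\sqrt n$. For every $x\ge0$, every $y$ and every $r\ge0$, (4.6) gives

$$c'x\le C\sqrt n\,|Ax|-\frac{|x|_1}{2K}+C\sigma^2\sqrt n\,|x|,$$

$$b'y\ge\frac{|r|_1}{2K}-C\sqrt n\,|A'y-r|-C\sigma^2\sqrt n\,(|r|+|y|).$$

Use $|r|\le C|y|+|A'y-r|$ and (4.5). If $\sigma_0$ is small enough, we get

$$c'x\le C\sqrt n\,|Ax|-\frac{|x|_1}{4K},\qquad b'y\ge\frac{|r|_1}{4K}-C\sqrt n\,|A'y-r|. \tag{4.7}$$

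In particular, $x\ge0$ and $Ax=0$ imply $c'x\le0$, and $A'y\ge0$ implies $b'y\ge0$. By Farkas' lemma the dual and primal programs are both feasible, so an optimal solution $(x,y,r)$ exists. For it $c'x=b'y$, and (4.7) yields

$$|x|_1+|r|_1\le C\sqrt n\,(|b|+|c|)\le Cn.$$

Then (4.5) gives $|z|\le C\sqrt n/\sigma$.

*Step 3. Conclusion.* Conditions (H1) and (H2) hold, with a larger constant in place of $K$ and with $R=C/\sigma$, outside an event of probability at most

$$4e^{-\sigma^2n/C}\le C/(\sigma^2n). \tag{4.8}$$

Let $H$ be the set where these conditions and (3.6) hold. If the right side of (4.1) is less than 1, with $C$ large, then $\mathbb P(H)\ge1/2$. Theorem 2 applies, and the powers of $1/\sigma$ are absorbed in $e^{C/\sigma^2}$. $\square$

**COROLLARY** *Consider a sequence of programs satisfying the hypotheses of Theorem 3 with the same $K$, where $n\to\infty$. The law of $(\mu-\bar\mu)/S$ tends to the standard normal law in total variation, and $T/S^2\to1$ in probability, in each of the following cases.*

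(1) *The data are jointly normal and $C_1/\sqrt{\log n}\le\sigma\le\sigma_0$, where $C_1$ depends only on $K$. The distance is at most $n^{-1/12}$, and it is $O(n^{-1/6})$ for fixed $\sigma$.*

(2) *The matrix $M$ is diagonal, $\theta_k\le K$, $\sigma$ is fixed, and the largest component of $z$ in absolute value is $o(\sqrt n)$ in probability.*

*Proof.* In case (1) take $\lambda=0$ and $C_1^2=12C$. In case (2) the largest component of $\Psi(z)$ in absolute value is also $o(\sqrt n)$ in probability, so $p(\lambda)\to0$ for every $\lambda>0$. $\square$

By (2.13) and (4.8), for fixed $\sigma$ and large $n$ the optimal basis differs on average from any prescribed basis in a number of columns proportional to $n$. So the stability hypothesis of [1] fails for every such sequence.

We next show that the lower bound on $\sigma$ in case (1) has the right order. Let $n=2k$ with $k\ge4$ even, and let $m=k-1$. In $\mathbb R^k$ put $\mathbf 1=(1,\dots,1)'$ and $v=(1,-1,\dots,1,-1)'$. Let $B_0$ be an $m\times k$ matrix whose rows form an orthonormal basis of $v^\perp$, and define

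$$A_0=(B_0,\,0),\qquad b_0=B_0\mathbf 1,\qquad c_0=(0,\,-\mathbf 1),\qquad\omega=\omega_0+\sigma Z. \tag{4.9}$$

**THEOREM 4** *The programs (4.9) satisfy (2.1) and conditions (1), (2), (3) of Theorem 3 with $K=3$. There is an absolute constant $\kappa>0$ such that, if $n\ge1/\kappa$ and $0<\sigma\le\kappa/\sqrt{\log n}$, the distribution function of $\mu$ is at uniform distance at least $\kappa$ from every normal distribution function.*

*Proof.* For condition (2), take all components of $x^\circ$ and $r^\circ$ equal to 1, and $y^\circ=b_0$. The other conditions are immediate.

We shall prove that whenever $n\to\infty$ and $\sigma\sqrt{\log n}\to0$,

$$\mu/(\sigma\sqrt k)\to N_1+|N_2|\quad\text{in distribution}, \tag{4.10}$$

where $N_1,N_2$ are independent standard normal variables. The limit has a continuous distribution function and a nonzero third central moment, so it is at positive uniform distance from the family of normal laws. If no $\kappa$ existed, counterexamples for $\kappa=1,\frac12,\frac13,\dots$ would contradict (4.10).

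Let $B$ and $\gamma_1$ consist of the first $k$ columns of $A$ and components of $c$. By (4.2), with probability tending to 1, $B$ maps $v^\perp$ onto $\mathbb R^m$ with an inverse of norm at most 2. Define $g,h\in v^\perp$ by

$$B(\mathbf 1+g)=b,\qquad B(v+h)=0.$$

These vectors are defined almost surely and have norm $O_P(\sigma\sqrt n)$.

Let $U$ be an orthogonal matrix fixing $\mathbf 1$ and $v$, and put $U_1=B_0UB_0'$. The map $(B,b)\mapsto(U_1BU',U_1b)$ preserves the law of $(B,b)$ and sends $(g,h)$ to $(Ug,Uh)$. Hence the components of $g$ and $h$ orthogonal to $\mathbf 1$ have uniformly distributed directions in $\{\mathbf 1,v\}^\perp$. The components along $\mathbf 1$ have coordinates $O_P(\sigma)$. Consequently

$$\max_j(|g_j|+|h_j|)=O_P(\sigma\sqrt{\log n})\to0.$$

Consider the program restricted to the first $k$ variables. With probability tending to 1, its feasible set is the segment

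$$\mathbf 1+g+t(v+h),\qquad t_-\le t\le t_+,$$

where $t_\pm\to\pm1$ in probability. Since $\gamma_1$ is independent of $(g,h)$, both $\gamma_1'g$ and $\gamma_1'h$ are $O_P(\sigma^2\sqrt n)$. The restricted optimum is therefore

$$\gamma_1'\mathbf 1+|\gamma_1'v|+o_P(\sigma\sqrt n),$$

and after division by $\sigma\sqrt k$ it has the limit in (4.10).

It remains to show that the other columns do not enter the basis. Let $(y,r)$ be the dual solution of the restricted program, so that $B'y-r=\gamma_1$. At an endpoint of the segment, all vanishing coordinates have the same sign of $v_j$, and $r\ge0$ is supported on them. So, with probability tending to 1,

$$|r|_1\le2|(v+h)'r|=2|(v+h)'\gamma_1|=O_P(\sigma\sqrt n),\qquad|y|\le2|\gamma_1+r|=O_P(\sigma\sqrt n).$$

Given the restricted program, each $a_j'y-c_j$ with $j>k$ is normal with mean 1 and variance $\sigma^2(1+|y|^2/n)$. Since $\sigma\sqrt{\log n}\to0$, all these variables are positive with probability tending to 1. In that case $\mu$ equals the restricted optimum. $\square$

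In practice, the results give limits for the optimum even when the basis changes. In case (1) of the Corollary, simulate one independent copy of the data, with optimum $\mu^*$, and compute $T$ from (3.9) along one simulated path. Then $(\mu-\mu^*)/\sqrt{2T}$ is asymptotically standard normal. The interval $\mu^*\pm q\sqrt{2T}$, with $q$ the appropriate normal quantile, therefore contains the actual optimum with any prescribed asymptotic probability.
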